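# Near-Optimal Tests of Fit and Independence under Robust Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Users hold i.i.d. records $X=(S,U)$ from an unknown distribution, and their reports must hide $S$. Robust local differential privacy gains utility by trusting a model of how $U$ depends on $S$. We determine how many users are needed to *test* such a model privately, without trusting it. We consider sequential protocols that protect $S$ under every distribution, with privacy parameter $\varepsilon\le1$ and a polynomially small failure probability $\beta$. For every proposed distribution of $U$ given $S=s$, we give upper and lower bounds on the cost of testing it. They agree up to a factor $O(\log(e/\varepsilon))$ and a constant factor in a truncation level. The cost of privacy is governed by the $1/3$-quasinorm and the effective support size of the proposed distribution. We also determine the minimax cost of testing independence of $S$ and $U$, up to the same factor. For a balanced binary secret, fixed $\varepsilon$ and fixed accuracy, both tests need $O(|\mathcal U|^{2/3}\log^{1/3}(1/\beta))$ users. Ordinary local privacy needs $\Omega(|\mathcal U|)$ users in the worst case, and for independence the exponent $2/3$ is necessary even without privacy.

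**Keywords:** local differential privacy; robust privacy; distribution testing; instance optimality

## 1. Introduction

An aggregator collects reports from users with records $X=(S,U)\in\mathcal S\times\mathcal U$, where only $S$ is sensitive. Since $U$ may be correlated with $S$, a report $Y$ should satisfy

$$\mathbb P(Y=y\mid S=s)\le e^\varepsilon\,\mathbb P(Y=y\mid S=s').\tag{1}$$

This condition depends on the unknown distribution of $X$. Lopuhaä-Zwakenberg and Goseling [1] impose it on all distributions in an uncertainty set, and call this robust local differential privacy (RLDP). Their set is built from public records, which are trusted to come from the users' population. They show that a single mechanism satisfying (1) for *all* distributions is close to an ordinary LDP mechanism [1, Proposition 3].

The large gains of RLDP thus rest on a model, and one would like to check that model on the users themselves. Does the proposed distribution of $U$ given $S=s$ fit? Does $U$ depend on $S$ at all? These questions look circular. The test must remain private when the model is wrong, which seems to force a return to LDP.

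We break the circle by verifying the model at increasing resolution. Each verified resolution makes a more informative mechanism safe for the next users. We then show that no sequential protocol does substantially better.

Throughout, $\varepsilon\le1$, privacy may fail with a polynomially small probability $\beta$, and $\Lambda=\varepsilon^{-2}\log(1/\beta)$. Our contributions are the following.

1. We determine the cost of testing *every* proposed distribution $R$ of $U$ given $S=s$, at $\ell_1$ distance $\delta\le1/6$. If $\mathbb P(S=s)$ is bounded below, the cost is
$$\Lambda+\frac{\big(\sum_u R_u^{2/3}\big)^{3/2}}{\delta^2}+\frac{\Lambda^{1/3}\sum_u R_u^{1/3}}{\delta^{4/3}}+\frac{\sqrt{\Lambda k}}{\delta},$$
or the LDP cost $k/(\varepsilon\delta)^2$ if that is smaller. Here $k$ symbols remain after removing a tail of mass $\Theta(\delta)$, and the sums run over these symbols except the heaviest. The bounds match up to a factor $O(\log(e/\varepsilon))$ and the constant in $\Theta(\delta)$.
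2. We determine the minimax cost of testing independence for all alphabet sizes, up to a factor $O(\log(e/\varepsilon))$. For a balanced binary secret, the cost is $\Lambda+|\mathcal U|^{1/2}\delta^{-2}+\Lambda^{1/3}|\mathcal U|^{2/3}\delta^{-4/3}$, again capped by the LDP cost. Setting $\Lambda=1$ gives the non-private rate.
3. We show that interaction is necessary. For both problems, non-interactive protocols do no better than LDP, up to constants.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the two main theorems. Section 5 develops the mechanisms, and Section 6 the tools for the lower bounds. Section 7 concludes. Longer proofs are in Appendix A.

## 2. Related Work

### 2.1. Privacy under Distributional Assumptions

Condition (1) is studied in [2] and belongs to the Pufferfish framework [3]. In [1,4,5], uncertainty about the distribution is controlled using unprotected samples. In [6], binary testing and mean estimation are studied under pointwise maximal leakage, assuming a lower bound on the density. In [7], non-sensitive features are public, so inference through them is not prevented. Our privacy guarantee uses neither unprotected samples nor a restriction on the distribution.

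### 2.2. Distribution Testing

Without privacy, testing uniformity on $k$ symbols takes $\Theta(\sqrt k/\delta^2)$ samples [8,9]. Valiant and Valiant [9] showed that the truncated $2/3$-quasinorm governs a general null. Testing equality of two unknown distributions takes $\Theta(\sqrt k/\delta^2+k^{2/3}/\delta^{4/3})$ samples [10], and general independence testing is settled in [11].

Under LDP, the worst-case cost of testing fit is $\Theta(k/(\varepsilon\delta)^2)$, even with sequential interaction [12–15]. Bounds that depend on the null are given in [14]. To our knowledge, LDP tests were the best available tests that protect $S$ under every distribution.

### 2.3. Techniques

We use random signs to compress an alphabet as in [12,16], and we split heavy symbols as in [11]. Our perturbations follow [8,9]. The chain-rule argument in Proposition 3 follows [15]. Drawing decoys from a model is related to Conditional Reporting [2]. Verifying an assumption privately before using it goes back to [17], and shrinking confidence sets to reduce later noise is used in [18]. Here the confidence set determines which mechanisms are private.

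## 3. Model and Preliminaries

Let $a_1=|\mathcal S|\ge2$, $a_2=|\mathcal U|\ge2$ and $a=a_1a_2$. For a distribution $P$ on $\mathcal X=\mathcal S\times\mathcal U$, write $P_s$ for the probability of the *class* $s$, and $P_{U|s}$ for the conditional distribution of $U$. For a mechanism $Q$ with finite output set, write

$$Q_x=Q(\cdot\mid x),\qquad q_s=\sum_uP_{u|s}Q_{s,u},\qquad q=\sum_sP_sq_s.$$

We call $Q$ *safe for $P$* if $q_s\le e^\varepsilon q_{s'}$ for all classes of positive probability. Thus $Q$ is $(\varepsilon,\mathcal F)$-RLDP in the sense of [1] if it is safe for every $P\in\mathcal F$.

A *protocol* has a public random seed $W$ and $n$ users with i.i.d. records $X_i\sim P$. User $i$ publishes $Y_i\sim Q_i(\cdot\mid X_i)$, where $Q_i$ is determined by $T_{i-1}=(W,Y_1,\dots,Y_{i-1})$. The transcript is $T=T_n$. The protocol is *non-interactive* if every $Q_i$ depends on $W$ only.

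**Definition 1.** *A protocol is $(\varepsilon,\beta)$-robustly private if, for every $P$, every user $i$, all classes $s,s'$ of positive probability and every event $E$,*

$$\mathbb P_P(T\in E\mid S_i=s)\le e^\varepsilon\,\mathbb P_P(T\in E\mid S_i=s')+\beta.\tag{2}$$

This is approximate Pufferfish privacy for all i.i.d. distributions. The attacker may know $P$. As in [1], an attacker who separately learns $U_i$ is not covered.

**Lemma 1.** *Suppose that for every $P$, with probability at least $1-\beta$, all mechanisms used are safe for $P$. Then (2) holds.*

**Proof.** The history $T_{i-1}$ is independent of $X_i$. Given a history for which $Q_i$ is safe, $Y_i$ satisfies (1), and later reports depend on $X_i$ only through $Y_i$. The other histories have probability at most $\beta$. ∎

Our protocols have the stronger property in Lemma 1. Our lower bounds assume only (2).

A *test* is an $(\varepsilon,\beta)$-robustly private protocol together with a decision based on $T$. The decision must be correct with probability at least $2/3$.

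**Problem 1 (Fit).** *Given $s_0\in\mathcal S$, a distribution $R$ on $\mathcal U$ and $p\in(0,1/2]$, and assuming $P_{s_0}\ge p$, accept if $P_{U|s_0}=R$ and reject if $\|P_{U|s_0}-R\|_1\ge\delta$.*

**Problem 2 (Independence).** *Given $p\in[0,1/a_1]$, and assuming $\min_sP_s\ge p$, accept if $P=P_S\otimes P_U$ and reject if $\|P-P_S\otimes P_U\|_1\ge\delta$.*

The assumptions involving $p$ concern only correctness. Privacy is required for every $P$. Let $n_{\rm fit}$ and $n_{\rm ind}$ be the least numbers of users for which tests exist.

Put $\rho=p$ in Problem 1 and $\rho=\max\{p,\delta/a_1\}$ in Problem 2. Our standing assumptions are

$$0<\varepsilon\le1,\qquad0<\delta\le\tfrac16,\qquad0<\beta\le G^{-C_0},\quad\text{where }G=\frac a{\varepsilon\delta\rho}.\tag{3}$$

Here $C_0$ is a sufficiently large absolute constant. Note that $G\ge48$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $e_j$ is a standard basis vector. We write

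$$\Lambda=\frac{\log(1/\beta)}{\varepsilon^2},\qquad\Lambda'=\Lambda\log\frac e\varepsilon.$$

By *randomized response* for $f:\mathcal X\to[-1,1]$ we mean reporting $b\in\{\pm1\}$ with probability $(1+b\varepsilon f(X)/3)/2$. This is $\varepsilon$-LDP, hence always safe, and $3b/\varepsilon$ is unbiased for $\mathbb Ef(X)$.

## 4. The Cost of Testing

### 4.1. Fit

Order $\mathcal U=\{1,\dots,a_2\}$ so that $R_1\ge R_2\ge\cdots$. For $\alpha>0$, let $k_\alpha$ be the least $k\ge1$ with $\sum_{u>k}R_u\le\alpha$. Define

$$A_\alpha=\sum_{u=2}^{k_\alpha}R_u^{2/3},\qquad B_\alpha=\sum_{u=2}^{k_\alpha}R_u^{1/3},$$

$$\Phi(\alpha,\ell)=\min\left\{\frac{k_\alpha}{\varepsilon^2\delta^2},\ \ \ell+\frac{A_\alpha^{3/2}}{\delta^2}+\frac{\ell^{1/3}B_\alpha}{\delta^{4/3}}+\frac{\sqrt{\ell k_\alpha}}\delta\right\}.$$

**Theorem 1.** *Under (3), for every $R$,*

$$c\,\Phi(2\delta,\Lambda)\ \le\ p^2n_{\rm fit}\ \le\ C\,\Phi(\delta/4,\Lambda').$$

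*A non-interactive test needs at least $c\,k_{2\delta}/(p\varepsilon\delta)^2$ users.*

The term $A_\alpha^{3/2}/\delta^2$ is the main term of the non-private rate in [9], where the upper and lower truncation levels also differ by a constant factor. An LDP protocol satisfies (2) for every $\beta$. Letting $\beta\to0$ therefore shows that the first branch of $\Phi$ is the LDP cost.

**Example 1.** Let $R$ be uniform, fix $\varepsilon,\delta,p,a_1$, and let $\beta$ be an inverse power of $a_2$ allowed by (3). Then

$$n_{\rm fit}=\Theta\big(a_2^{2/3}\log^{1/3}a_2\big).$$

The cost is $\Theta(a_2^{1/2})$ without privacy and $\Theta(a_2)$ under LDP.

**Example 2.** Let $R_u\propto u^{-\theta}$ with $\theta>1$, on $\lceil\delta^{-2/(\theta-1)}\rceil$ symbols. Fix $\theta,\varepsilon,p,a_1$, let $\beta$ be a power of $\delta$ allowed by (3), and let $\delta\to0$. Both truncations have $k\asymp\delta^{-1/(\theta-1)}$, and

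$$n_{\rm fit}\asymp\delta^{-2}+\delta^{-\frac{3\theta-1}{3\theta-3}}\log^{1/3}(1/\delta).$$

The non-private rate is thus attained exactly when $\theta>5/3$. The LDP cost $\delta^{-2-1/(\theta-1)}$ never attains it.

### 4.2. Independence

Define

$$\Psi(\ell)=\min\left\{\frac a{\varepsilon^2\delta^2},\ \ \frac\ell{\rho^2}+\frac{a_1\sqrt{a_2}}{\delta^2}+\left(\frac{\ell a^2}{\rho^2\delta^4}\right)^{1/3}\right\}.$$

**Theorem 2.** *Under (3),*

$$c\,\Psi(\Lambda)\ \le\ n_{\rm ind}\ \le\ C\,\Psi(\Lambda').$$

*A non-interactive test needs at least $c\,a/(\varepsilon\delta)^2$ users.*

Taking $p=0$ covers arbitrary marginals.

**Example 3.** Let $a_1=2$ and $p=1/4$. Then

$$n_{\rm ind}\le C\left(\Lambda'+\frac{\sqrt{a_2}}{\delta^2}+\frac{\Lambda'^{1/3}a_2^{2/3}}{\delta^{4/3}}\right).$$

Replacing $\Lambda'$ by $1$ gives the non-private rate of [10]. If $\delta\le a_2^{-1/4}\Lambda'^{-1/2}$, the middle term dominates. Privacy then costs only an absolute constant factor.

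## 5. Decoy Response and Calibration

### 5.1. Decoy Response

Each user first applies a public, possibly randomized, map $h:\mathcal U\to[M]$ to obtain a *cell* $j$. Let $H_s$ be the distribution of the cell given $S=s$. Fix a set $\mathcal A\subseteq\mathcal S$ of *active* classes.

**Definition 2.** *A box consists of a radius $\eta\in[\varepsilon,1]$ and, for each $s\in\mathcal A$, positive integer weights $w_{s,j}$ and a distribution $\nu_s$ on $[M]$, the centre. We require $\sum_jw_{s,j}\le4M$ and $\nu_{s,j}\le w_{s,j}/M$. The box contains $P$ if, for all $s\in\mathcal A$ and all $j$, we have $P_s>0$ and*

$$H_{s,j}\le\frac{w_{s,j}}M,\qquad|H_{s,j}-\nu_{s,j}|\le\frac{\eta\,w_{s,j}}M.$$

For each $s\in\mathcal A$, take consecutive disjoint sets of *slots* $I_{s,j}\subseteq[4M]$ with $|I_{s,j}|=w_{s,j}$. Let $F_s:\mathbb R^M\to\mathbb R^{4M}$ spread coordinate $j$ evenly over $I_{s,j}$. This map preserves coordinate sums and $\ell_1$ norms.

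**Definition 3 (Decoy response).** *Given a box and numbers $t_s\in[-1,1]$, put $\gamma=\varepsilon/(24\eta)$. A user with class $s\in\mathcal A$ and cell $j$ reports $(z,b)\in[4M]\times\{\pm1\}$ with probability*

$$\frac1{8M}+\gamma\,\frac{1+bt_s}2\,\big(F_s(e_j-\nu_s)\big)_z.\tag{4}$$

*All other users report uniformly.*

If $H_s=\nu_s$, the report of class $s$ is exactly uniform. Only the error of the model can leak, so a smaller radius permits a stronger signal $\gamma$.

**Lemma 2.** *Decoy response is a mechanism, and it is safe for every $P$ in the box. For such $P$, each slot has probability at most $1/(3M)$, and the vector $V=b\,e_z/\gamma$ satisfies*

$$\mathbb EV=\sum_{s\in\mathcal A}t_sF_sD_s,\qquad D_s=P_s(H_s-\nu_s).\tag{5}$$

**Proof.** The vector $F_s(e_j-\nu_s)$ sums to zero, its entries are at least $-1/M$, and $\gamma\le1/24$. Hence (4) is a distribution.

The entries of $F_s(H_s-\nu_s)$ have absolute value at most $\eta/M$. So $|8Mq_s(z,b)-1|\le\varepsilon/3$ for every class. This gives the slot bound, and it gives safety because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. Finally, (5) follows from $\sum_bb(1+bt_s)/2=t_s$. ∎

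### 5.2. Calibration

We now find a box of radius $\varepsilon$ using only safe reports. Fix a threshold $p_0\in(0,1]$.

We first estimate the class probabilities. Each user receives fresh public uniform signs $(\xi_s)$ and applies randomized response to $\xi_S$. Then $3b\xi_s/\varepsilon$ is unbiased for $P_s$. By Hoeffding's inequality, $C\Lambda/p_0^2$ users give

$$|\hat P_s-P_s|\le p_0/32\quad\text{for all }s,\tag{6}$$

except with probability $a_1\beta^2$. Set $\mathcal A=\{s:\hat P_s\ge p_0\}$. In Problem 1, intersect this set with $\{s_0\}$. If $\mathcal A$ is empty, stop and reject.

Let $\mathcal H$ be the set of tuples $(H_s)_{s\in\mathcal A}$ that we regard as consistent with the null hypothesis. In Problem 1 it contains only the image $hR$ of $R$. In Problem 2 it contains all tuples of equal distributions.

**Proposition 1.** *Let $M$ be a power of two and suppose that (6) holds. There is a procedure with $C\Lambda'M/p_0^2$ users such that, except with probability $Ca_1M\log(e/\varepsilon)\beta^2$:*

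1. *every mechanism it uses is safe for $P$;*
2. *it either rejects, or returns a box of radius $\varepsilon$ that contains $P$ and has its centre in $\mathcal H$;*
3. *it does not reject if $(H_s)\in\mathcal H$.*

*In Problem 1, all weights are at most $4M\max_j(hR)_j$. In Problem 2, the weights do not depend on $s$.*

After calibration, $\gamma=1/24$, so the noise in a report no longer depends on $\varepsilon$. Our tests balance the cost of calibrating $M$ cells against the information lost by compressing $\mathcal U$ to $M$ cells.

## 6. Limits of Calibration

The next result shows that a cost proportional to $\Lambda$ per cell is unavoidable. The idea is to add a small atom to one conditional distribution. If earlier reports cannot exclude the atom with confidence about $1-\beta$, later mechanisms must protect it.

Let $P=P_S\otimes R$ with all $P_s>0$. Let $\mathcal S_0$ be a set of $m$ classes, each of probability $\pi\ge\rho$, where $m\pi\le1/2$. Consider an $(\varepsilon,\beta)$-robustly private protocol with $n\le G^2$ users, and put $N=n\pi^2$. For a small absolute constant $c_1$, define

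$$K=\begin{cases}\varepsilon^2,&\text{if }N\le c_1\Lambda\text{ or the protocol is non-interactive (Case I)},\\ N/\Lambda,&\text{otherwise (Case II)}.\end{cases}\tag{7}$$

**Proposition 2.** *Under (3), with $P$-probability at least $0.99$, every mechanism $Q$ used by the protocol has a set $\mathcal N$ of outputs such that, for all $x=(s,u)\in\mathcal S_0\times\mathcal U$,*

$$q(\mathcal N),\,Q_x(\mathcal N)\le G^{-10},\qquad q_s\le8q\ \text{ outside }\mathcal N,\qquad\sum_{y\notin\mathcal N}\frac{(Q_x(y)-q_s(y))^2}{q(y)}\le CK.\tag{8}$$

To apply this to testing, take disjoint pairs $x_l=(s_l,u_l)$ and $x_l'=(s_l,u_l')$ with $s_l\in\mathcal S_0$. Suppose that $r_l=\min\{R_{u_l},R_{u_l'}\}>0$, and choose $0\le\lambda_l\le r_l/2$. For a vector of signs $\xi=(\xi_l)$, set

$$P^\xi=P+\pi\sum_l\xi_l\lambda_l(e_{x_l}-e_{x_l'}).$$

**Proposition 3.** *In this setting, suppose that a test accepts $P$ and rejects every $P^\xi$, each with probability at least $2/3$. Then*

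$$mN^2\sum_l\frac{\lambda_l^4}{r_l}\min\Big\{K,\frac1{r_l}\Big\}\ge c,\tag{9}$$

$$NK\sum_l\lambda_l^2\ge c.\tag{10}$$

The two branches of the minimum in (9) produce the $1/3$- and $2/3$-quasinorms of Theorem 1.

## 7. Conclusions and Future Work

A model of the dependence between $S$ and $U$ can be tested without being trusted, often with polynomially fewer users than under LDP. Under (3), we determined this cost for every proposed conditional distribution, and in the minimax sense for independence.

Three limitations remain. First, the upper bounds contain $\Lambda'$ where the lower bounds contain $\Lambda$. For fixed $\varepsilon$ this is a constant factor, but we do not know the exact dependence as $\varepsilon\to0$. Second, we did not treat $\varepsilon>1$ or users who report more than once. Third, our null hypotheses are exact. Testing membership of a Rényi ball of positive radius, as used in [1], is a natural next problem.

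## Appendix A. Proofs

### A.1. Proof of Proposition 1

The procedure combines two steps.

**Shrinking.** Suppose that a box with $M$ cells and radius $\eta$ contains $P$. Let $n'$ users apply decoy response, each with fresh public uniform signs $t_s$. Let $\hat D_{s,j}$ be the average of $t_sb\,\mathbf 1\{z\in I_{s,j}\}/\gamma$. By (5) and independence of the signs, its mean is $D_{s,j}$.

The variables $t_sb\,\mathbf 1\{z\in I_{s,j}\}$ are bounded by $1$ and have second moment at most $w_{s,j}/(3M)$. Since $\gamma\eta=\varepsilon/24$, Bernstein's inequality gives

$$\mathbb P\left(|\hat D_{s,j}-D_{s,j}|>\frac{p_0\eta w_{s,j}}{32M}\right)\le2e^{-cn'\varepsilon^2p_0^2/M}\le\beta^2\tag{A1}$$

for $n'=C\Lambda M/p_0^2$. Assume that none of these events occurs, and set $\hat H_s=\nu_s+\hat D_s/\hat P_s$. Then

$$\hat H_s-H_s=\frac{\hat D_s-D_s}{\hat P_s}+\Big(\frac{P_s}{\hat P_s}-1\Big)(H_s-\nu_s).$$

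By (6) and $\hat P_s\ge p_0$, we get $|\hat H_{s,j}-H_{s,j}|\le\eta w_{s,j}/(16M)$.

Choose a new centre $\nu'\in\mathcal H$ such that, for all $s$ and $j$,

$$\nu'_{s,j}\le\frac{w_{s,j}}M,\qquad|\nu'_{s,j}-\hat H_{s,j}|\le\frac{\eta w_{s,j}}{16M}.$$

Reject if there is none. If $(H_s)\in\mathcal H$, it is itself an admissible choice. Every admissible choice satisfies

$$|H_{s,j}-\nu'_{s,j}|\le\frac{\eta w_{s,j}}{8M}.\tag{A2}$$

**Splitting.** After shrinking from $\eta=1$, suppose that each cell $j$ is divided into two. Give both children the weight

$$w'_{s,j}=\lceil2M\nu'_{s,j}+w_{s,j}/4\rceil.$$

The new weights sum to at most $2(2M+M+M)=4\cdot2M$. As centre, take any member of the finer null set that merges to $\nu'$. By (A2), both the true mass and the centre mass of a child lie in $[0,w'_{s,j}/(2M)]$. We obtain a box with $2M$ cells and radius $1$ that contains $P$.

**The procedure.** Merge the final cells in dyadic blocks, giving levels with $1,2,4,\dots,M$ cells, and merge $\mathcal H$ accordingly. At the first level, $w=\nu=1$ defines a box containing $P$. Alternate shrinking and splitting until the last level is reached. There, shrink repeatedly, replacing $\eta$ by $\max\{\eta/8,\varepsilon\}$, until $\eta=\varepsilon$.

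The costs of the earlier levels form a geometric series, and the last level takes $O(\log(e/\varepsilon))$ steps. This gives the number of users. A union bound over (A1), applied conditionally on the success of all earlier steps, gives the failure probability. Safety follows from Lemma 2.

In Problem 2, the weight updates are the same for all classes. In Problem 1, put $b_0=M\max_j(hR)_j\ge1$. At a level with $M'$ cells, every centre mass is at most $b_0/M'$. Thus $w\le4b_0$ implies $w'\le2b_0+b_0+1\le4b_0$. ∎

### A.2. Proof of the Upper Bounds in Theorems 1 and 2

We use two standard lemmas.

**Lemma A1.** *For finitely many vectors $d_i$ and a vector $\phi$ of independent uniform signs,*

$$\mathbb P\Big(\sum_i|\langle\phi,d_i\rangle|\ge\tfrac13\sum_i\|d_i\|_2\Big)\ge\tfrac18.$$

**Proof.** Let $Z=\sum_i|\langle\phi,d_i\rangle|$ and $d=\sum_i\|d_i\|_2$. Khintchine's inequality $\mathbb E|\langle\phi,d_i\rangle|\ge\|d_i\|_2/\sqrt2$ [19] gives $\mathbb EZ\ge d/\sqrt2$. Minkowski's inequality gives $\mathbb EZ^2\le d^2$. Apply the Paley–Zygmund inequality at $\mathbb EZ/2$. ∎

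**Lemma A2.** *If $\|\mathbb EVV^{\mathsf T}\|_F\le f$, then $2+Cf/\tau^2$ independent copies of $V$ distinguish $\|\mathbb EV\|_2\le\tau$ from $\|\mathbb EV\|_2\ge2\tau$, with error probability at most $10^{-4}$.*

**Proof.** With $n'$ copies, the average of $\langle V_i,V_j\rangle$ over $i\ne j$ has mean $\|\mathbb EV\|_2^2$. Its variance is at most $4f\|\mathbb EV\|_2^2/n'+4f^2/n'^2$. Compare it with $2\tau^2$ and apply Chebyshev's inequality. ∎

Each test below runs $200$ trials with fresh signs and users, and rejects if any trial rejects. When $\mathcal A$ is needed, it is computed once, beforehand. Under an alternative, the signs of a trial are favourable with probability at least $1/64$. Some trial therefore has favourable signs with probability at least $0.95$.

The final statistical step of a trial errs with probability at most $2\cdot10^{-4}$. We always have $M\le CG^2$. By (3), the probability that (6) or any calibration fails is then at most $\beta$, for every $P$. The total error is thus below $1/3$, and privacy follows from Lemmas 1 and 2. It remains to describe one trial.

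**Fit.** Write $k,A,B$ for the quantities at level $\delta/4$. Merge the symbols above $k$, if any, into one tail symbol. Let $\Delta$ be $P_{U|s_0}-R$ on the merged alphabet. Merging reduces the distance by at most twice the null mass of the tail. Since $\Delta$ sums to zero, an alternative therefore satisfies

$$\|\Delta\|_1\ge\delta/2,\qquad\sum_{u\ne1}|\Delta_u|\ge\delta/4.$$

Draw uniform signs $\phi_u$ on the merged alphabet.

For the first branch of $\Phi$, apply randomized response to $\mathbf 1\{S=s_0\}(\phi_U-\langle\phi,R\rangle)/2$. Its mean is zero under the null. Under an alternative, Lemma A1 shows that the mean has absolute value at least $cp\delta/\sqrt k$ with probability at least $1/8$. Hence $Ck/(p\varepsilon\delta)^2$ users suffice.

For the second branch, take $p_0=p/2$, so that $s_0$ is active when (6) holds and $P_{s_0}\ge p$. Fix an integer $M_0\ge1$ and form groups of symbols:

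- Symbol $1$, the tail symbol, and each symbol of null mass at least $1/M_0$ are singletons.
- The remaining symbols are divided, in order, into consecutive *light* groups of null mass in $[1/M_0,2/M_0)$. The last light group may have smaller mass.

There are at most $M_0+3$ groups. For a group $g$, put

$$\omega_g=R(g)+1/M_0,\qquad v_g=|g|\,\omega_g,\qquad\Sigma=\sum_{g\ne\{1\}}v_g^{2/3}.$$

We claim that

$$\Sigma\le C\big(A+BM_0^{-1/3}+(k/M_0)^{2/3}+\delta^{2/3}\big).\tag{A3}$$

A heavy singleton $u\in\{2,\dots,k\}$ has $v_g\le2R_u$. The tail has $v_g\le\delta+1/M_0$. Every light group has $v_g\le3|g|/M_0$, which accounts for the last two of them. Let $g$ be any other light group, let $r$ be its smallest null probability, and let $g'$ be the next group. Then $|g|\le2/(M_0r)$, and

$$\sum_{u\in g'}R_u^{1/3}\ge r^{-2/3}R(g')\ge c\,|g|^{2/3}M_0^{-1/3}\ge c\,M_0^{1/3}v_g^{2/3}.$$

Summing proves (A3).

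Create $\lceil M_0\omega_g\rceil$ cells for each pair $(g,\pm)$. Let $h$ send $u\in g$ to a uniformly random cell of $(g,\phi_u)$. After padding with empty cells, their number $M$ is a power of two with $M_0\le M\le36M_0$. Every cell has null mass at most $1/M_0$.

Run Proposition 1. If it does not reject, it returns a box with centre $hR$ and weights at most $144$. Apply decoy response with $t_{s_0}=1$. For $g\ne\{1\}$, put $c_g=v_g^{1/3}/\omega_g$ and

$$V'_g=\sqrt{c_g}\,\Big(\sum_{z\text{ slot of }(g,+)}V_z-\sum_{z\text{ slot of }(g,-)}V_z\Big).$$

At most one coordinate of $V'$ is nonzero, so $\mathbb EV'V'^{\mathsf T}$ is diagonal. Group $g$ has at most $CM_0\omega_g$ slots. By Lemma 2, the corresponding diagonal entry is at most $Cc_g\omega_g=Cv_g^{1/3}$. The Frobenius norm is therefore at most $C\sqrt\Sigma$.

By (5), $\mathbb EV'_g=P_{s_0}\sqrt{c_g}\,Z_g$, where $Z_g=\sum_{u\in g}\phi_u\Delta_u$. This vanishes under the null. Under an alternative, Lemma A1 gives $\sum_{g\ne\{1\}}\sqrt{|g|}\,|Z_g|\ge\delta/12$ with probability at least $1/8$. Since $|g|/c_g=v_g^{2/3}$, Cauchy–Schwarz then gives

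$$\|\mathbb EV'\|_2\ge\frac{p\delta}{12\sqrt\Sigma}.$$

Lemma A2 requires $C\Sigma^{3/2}/(p\delta)^2$ users, apart from an additive constant. Including calibration and using (A3), we obtain

$$p^2n\le C\left(\Lambda'M_0+\frac{A^{3/2}}{\delta^2}+\frac{B^{3/2}}{\delta^2\sqrt{M_0}}+\frac k{\delta^2M_0}+\frac1\delta\right).$$

Take $M_0=\lceil1+B\Lambda'^{-2/3}\delta^{-4/3}+\sqrt{k/\Lambda'}/\delta\rceil$. Since $1/\delta\le\sqrt{\Lambda'k}/\delta$, this gives the second branch of $\Phi$.

**Independence.** Draw uniform signs $\phi_u$ and $\xi_s$.

For the first branch of $\Psi$, apply Lemma A1 first to $\phi$ and then to $\xi$. Under an alternative, this gives $|\operatorname{Cov}(\xi_S,\phi_U)|\ge\delta/(9\sqrt a)$ with probability at least $1/64$. Under the null, the covariance is zero. Estimating the means of $\xi_S\phi_U$, $\xi_S$ and $\phi_U$ by randomized response takes $Ca/(\varepsilon\delta)^2$ users.

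For the second branch, take $p_0=\rho/16$. When (6) holds, every inactive class has $P_s<\rho/8$. If $\rho=p$, there is no such class. Otherwise their total probability is at most $\delta/8$. For $s\in\mathcal A$, put

$$\Delta_s=P_s\big(P_{U|s}-P_{U|S\in\mathcal A}\big).$$

These vectors vanish under the null. Removing the inactive classes changes the distance by at most $\delta/4$, and so does replacing $P_U$ by $P_{U|S\in\mathcal A}$. Hence an alternative satisfies $\sum_{s\in\mathcal A}\|\Delta_s\|_1\ge\delta/2$.

Let $M\in[2,a_2]$ be a power of two. Divide $\mathcal U$ into $M/2$ groups of size at most $3a_2/M$, and let $h$ send $u\in g$ to $(g,\phi_u)$. Apply Lemma A1 to $\phi$ and then to $\xi$. Under an alternative, with probability at least $1/64$,

$$\sum_{s\in\mathcal A}\|h\Delta_s\|_1\ge\frac\delta{11}\sqrt{\frac M{a_2}},\qquad\Big\|\sum_{s\in\mathcal A}\xi_s\,h\Delta_s\Big\|_1\ge\frac\delta{33}\sqrt{\frac Ma}.\tag{A4}$$

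Run Proposition 1. If it does not reject, all active classes share one centre and one map $F$. With $\bar\xi=\mathbb E[\xi_S\mid S\in\mathcal A]$, we have

$$\psi:=\sum_{s\in\mathcal A}\xi_sFh\Delta_s=\sum_{s\in\mathcal A}(\xi_s-\bar\xi)FD_s.$$

Put $\tau=\delta/(200\sqrt a)$. Under the null, $\psi=0$. Under (A4), $\|\psi\|_2\ge\|\psi\|_1/\sqrt{4M}\ge3\tau$.

The number $\bar\xi$ is a ratio of two bounded means, with denominator at least $1/2$. Estimate both by randomized response, clip the denominator to $[1/2,1]$, and clip the ratio to $[-1,1]$. With $C/(\tau^2M)$ users, the resulting estimate satisfies $|\hat\xi-\bar\xi|\le\tau\sqrt M/(2\varepsilon)$, except with probability $10^{-4}$.

Now apply decoy response with $t_s=(\xi_s-\hat\xi)/2$. By (5),

$$2\,\mathbb EV=\psi+(\bar\xi-\hat\xi)\sum_{s\in\mathcal A}FD_s.$$

The last sum has $4M$ entries of absolute value at most $\varepsilon/M$, so $\|2\mathbb EV-\psi\|_2\le\tau$. By Lemma 2, $\|\mathbb EVV^{\mathsf T}\|_F\le C/\sqrt M$. Applying Lemma A2 to $2V$, the total cost is

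$$n\le C\left(\frac{\Lambda'M}{\rho^2}+\frac a{\delta^2\sqrt M}\right).$$

Clip $\big(a\rho^2/(\delta^2\Lambda')\big)^{2/3}$ to $[2,a_2]$ and round it down to a power of two. This choice of $M$ gives the second branch of $\Psi$. ∎

### A.3. Proof of Proposition 2

**Unsafe outputs are rare.** Let $P'$ give every class positive probability, and write $q_s',q'$ for its output distributions. Define

$$\mathcal N(Q,P')=\{y:\ q'_s(y)>e^{2\varepsilon}q'_{s'}(y)\text{ for some }s,s'\}.$$

Fix $i,s,s'$, and let $E$ be the event that $Y_i$ satisfies this inequality for $Q_i$ and this pair. Since $T_{i-1}$ is independent of $S_i$, (2) gives

$$e^{2\varepsilon}\,\mathbb P_{P'}(E\mid S_i=s')\le\mathbb P_{P'}(E\mid S_i=s)\le e^\varepsilon\,\mathbb P_{P'}(E\mid S_i=s')+\beta.$$

Thus $e^\varepsilon\mathbb P_{P'}(E\mid S_i=s')\le\beta/\varepsilon$. Another application of (2) gives $\mathbb P_{P'}(E)\le2\beta/\varepsilon$.

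Put $\zeta=\beta^{1/4}$, and call $Q$ *good for $P'$* if $q'(\mathcal N(Q,P'))\le\zeta$. By Markov's inequality and (3),

$$\mathbb P_{P'}(\text{some }Q_i\text{ is not good for }P')\le\frac{2na_1^2\beta}{\varepsilon\zeta}\le\beta^{1/2}.\tag{A5}$$

**Adding an atom.** Let $\sigma=1/2$ in Case I and $\sigma=c_1\varepsilon\Lambda/(2N)<1/2$ in Case II. For $x=(s,u)\in\mathcal S_0\times\mathcal U$, obtain $P^x$ from $P$ by replacing $P_{U|s}$ with $(1-\sigma)R+\sigma e_u$. Its output distribution satisfies

$$q^x=q+\pi\sigma(Q_x-q_s)\ge q/2.$$

The classes other than $s$ are unchanged and have total probability at least $1/2$. Therefore

$$q^x\le2e^2q\le16q\quad\text{outside }\mathcal N(Q,P^x).\tag{A6}$$

Let $\mathcal N_x=\mathcal N(Q,P)\cup\mathcal N(Q,P^x)$. Outside this set, $q_s\le e^2q\le8q$. Comparison with an unchanged class also gives $e^{-4\varepsilon}q_s\le q_s^x\le e^{4\varepsilon}q_s$ there. Hence $\sigma|Q_x-q_s|\le54\varepsilon q_s$ outside $\mathcal N_x$. Since $\|Q_x-q_s\|_1\le2$, we obtain

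$$\sum_{y\notin\mathcal N_x}\frac{(Q_x(y)-q_s(y))^2}{q(y)}\le8\min\Big\{\Big(\frac{54\varepsilon}\sigma\Big)^2,\ \frac{108\varepsilon}\sigma\Big\}.\tag{A7}$$

Terms with zero denominator have zero numerator and are omitted.

Suppose that $Q$ is good for both $P$ and $P^x$. Then $q^x(\mathcal N_x)\le17\zeta$ by (A6). On $\mathcal N_x$ we use $(q-q^x)^2/q^x\le q^x$, and elsewhere we use (A7). This gives

$$\chi^2(q\|q^x)\le C_1\pi^2\varepsilon\min\{\varepsilon,\sigma\}+17\zeta\tag{A8}$$

for an absolute constant $C_1$. Set $c_1=1/(4C_1)$. The right side of (A7) is then at most $CK$ in both cases.

**The atom cannot be excluded.** Let $i^*$ be the first index whose mechanism fails to be good for $P$ or for $P^x$, with $i^*=n+1$ if there is none. Let $E_x$ be the event that $i^*\le n$ and $Q_{i^*}$ is not good for $P^x$. This event is determined by the transcript stopped before user $i^*$. By (A5), $\mathbb P_{P^x}(E_x)\le\beta^{1/2}$.

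If the protocol is non-interactive, $E_x$ depends only on the seed and has the same probability under $P$. Otherwise, our choice of $\sigma$ gives

$$C_1N\varepsilon\min\{\varepsilon,\sigma\}\le\tfrac14\log(1/\beta).$$

Let $Z$ be the likelihood ratio of the stopped transcript under $P$ with respect to $P^x$. Every step before $i^*$ satisfies (A8), so successive conditioning gives

$$\mathbb E_{P^x}Z^2\le\beta^{-1/4}e^{17n\zeta}\le2\beta^{-1/4}.$$

By Cauchy–Schwarz, $\mathbb P_P(E_x)=\mathbb E_{P^x}[Z\mathbf 1_{E_x}]\le2\beta^{1/8}$.

Consequently, except with $P$-probability $\beta^{1/2}+2a\beta^{1/8}\le0.01$, every mechanism used is good for $P$ and for every $P^x$. For such a mechanism, take $\mathcal N=\bigcup_x\mathcal N_x$. Then $q(\mathcal N)\le3a\zeta$, and (A6) gives $q^x(\mathcal N)\le49a\zeta$. Finally,

$$Q_x(\mathcal N)\le\frac{q^x(\mathcal N)}{\pi\sigma}\le CG^4\zeta.$$

For large $C_0$, these bounds and (A7) give (8). ∎

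### A.4. Proof of Proposition 3

Modify the test so that it stops and rejects just before it would use a mechanism violating (8). By Proposition 2, it accepts $P$ with probability at least $2/3-0.01$. It still accepts each $P^\xi$ with probability at most $1/3$.

Let $\xi$ be uniform, and let $\mathcal D$ be the Kullback–Leibler divergence of the resulting transcript distribution from the one under $P$. Pinsker's inequality gives $\mathcal D\ge0.2$.

For a mechanism satisfying (8), put

$$g_l=\pi\lambda_l(Q_{x_l}-Q_{x_l'}),\qquad\|f\|_q^2=\sum_y\frac{f(y)^2}{q(y)}.$$

Since $\lambda_l\le r_l/2$, we have $\sum_l|g_l|\le q/2$. We need two bounds. The first is

$$\|g_l\|_q^2\le\kappa_l:=C\pi^2\lambda_l^2\min\{K,1/r_l\}+G^{-10}.\tag{A9}$$

The outputs in $\mathcal N$ contribute at most $q(\mathcal N)$. For the others, the bound with $K$ follows from (8). The bound with $1/r_l$ follows from $q_s\le8q$ and $R_uQ_{s,u}\le q_s$.

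The second bound is that, for all coefficients $b_l\in[-1,1]$,

$$\Big\|\sum_lb_lg_l\Big\|_q^2\le16m\pi^2\sum_l\frac{b_l^2\lambda_l^2}{r_l}+G^{-10}.\tag{A10}$$

Again $\mathcal N$ contributes at most $q(\mathcal N)$. Elsewhere, separate the $m$ classes by Cauchy–Schwarz and use $q_s\le8q$. Within class $s$, a second application of Cauchy–Schwarz gives

$$\sum_y\frac{\big(\sum_ud_uQ_{s,u}(y)\big)^2}{q_s(y)}\le\sum_u\frac{d_u^2}{R_u},$$

which proves (A10).

Now let $b_l=\mathbb E[\xi_l\mid T_{i-1}]$. By Pinsker's inequality and independence of the signs,

$$\mathbb Eb_l^2\le2\,\mathrm I(\xi_l;T)\le2\,\mathrm I(\xi_l;T\mid\xi_{-l})\le4n\kappa_l.\tag{A11}$$

For the last step, compare $P^\xi$ with the distribution obtained by setting $\xi_l=0$. The latter has output distribution at least $q/2$, so each user contributes at most $2\kappa_l$ to the divergence.

Under the mixture, the conditional distribution of $Y_i$ is $q+\sum_lb_lg_l$. By the chain rule and the bound $\mathrm{KL}\le\chi^2$, $\mathcal D$ is at most the sum over users of $\mathbb E\|\sum_lb_lg_l\|_q^2$. Using (A10) and (A11), we obtain

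$$\mathcal D\le64mn^2\pi^2\sum_l\frac{\kappa_l\lambda_l^2}{r_l}+nG^{-10}.$$

Using Cauchy–Schwarz and (A9) in place of (A10), we obtain

$$\mathcal D\le4n^2\Big(\sum_l\kappa_l\Big)^2.$$

The terms containing $G^{-10}$ are negligible, because $n\le G^2$, there are at most $G$ pairs, and $m\pi^2\sum_l\lambda_l^2/r_l\le1$. Thus $\mathcal D\ge0.2$ gives (9) and (10). ∎

### A.5. Proof of the Lower Bounds in Theorems 1 and 2

If $n>G^2$, the claimed bounds hold already. We therefore assume $n\le G^2$.

**Fit.** Take $\mathcal S_0=\{s_0\}$ and $\pi=p$, and let the other classes share the remaining probability equally. Write $k,A,B$ for the quantities at level $2\delta$. We show that

$$NK\ge\frac{ck}{\delta^2},\qquad N^2K\ge\frac{cB^3}{\delta^4},\qquad N^2\ge\frac{cA^3}{\delta^4}.\tag{A12}$$

Suppose first that $k\ge2$. Pair the symbols $2l-1$ and $2l$ whenever $r_l=R_{2l}>0$. For $\vartheta\in\{0,1/3,2/3\}$ and $t\ge0$, put

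$$f_t(r)=\min\{r/2,\ tr^\vartheta\},\qquad\lambda_l=f_t(r_l).$$

Since $f_t$ is nondecreasing,

$$2\sum_l\lambda_l\ge\sum_{u\ge2}f_t(R_u).$$

At $t_0=R_k^{1-\vartheta}/2$, the right side is at least $\sum_{u\ge k}R_u/2>\delta$. We can therefore choose $t\le t_0$ with $2\sum_l\lambda_l=\delta$. Every $P^\xi$ is then an alternative.

For $2\le u\le k$, we have $f_t(R_u)=tR_u^\vartheta$. Hence $t\le\delta/\sum_{u=2}^kR_u^\vartheta$. For $\vartheta=0$, this gives

$$\sum_l\lambda_l^2\le t\delta\le\frac{\delta^2}{k-1}.$$

For $\vartheta\in\{1/3,2/3\}$, it gives

$$\sum_l\frac{\lambda_l^4}{r_l^{3\vartheta}}\le t^3\delta\le\frac{\delta^4}{\big(\sum_{u=2}^kR_u^\vartheta\big)^3}.$$

Substituting these three choices in (10) and (9) proves (A12).

If $k=1$, then $A=B=0$, and only the first inequality needs proof. Replace $P_{U|s_0}$ by $(1-\delta)R+\delta e_2$. This is an alternative because $R_2\le1/2$. Its output distribution is $q'=q+\pi\delta(Q_{s_0,2}-q_{s_0})\ge q/2$. By (8),

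$$\chi^2(q\|q')\le C\pi^2\delta^2K+q'(\mathcal N)\le C\pi^2\delta^2K+2G^{-10}.$$

Apply the chain rule and Pinsker's inequality to the modified test of Appendix A.4. This gives $N\delta^2K\ge c$, as required.

In Case I, (A12) gives $N\ge ck/(\varepsilon\delta)^2$. In Case II, we have $N>c_1\Lambda$ and $K=N/\Lambda$, so

$$N\ge c\max\left\{\Lambda,\ \frac{\sqrt{\Lambda k}}\delta,\ \frac{\Lambda^{1/3}B}{\delta^{4/3}},\ \frac{A^{3/2}}{\delta^2}\right\}.$$

Since $N=p^2n$, this proves the lower bounds in Theorem 1.

**Independence.** Let $R$ be uniform on $k=2\lfloor a_2/2\rfloor$ symbols. Put

$$m=\lfloor a_1/2\rfloor,\qquad\pi=\max\{p,6\delta/a_1\}.$$

Then $\rho\le\pi\le6\rho$ and $\pi\le1/a_1$. Let the classes outside $\mathcal S_0$ share the remaining probability equally. Each has probability at least $\pi$, and together they have probability at least $m\pi$.

Pair all $k$ symbols in each class of $\mathcal S_0$, and take $\lambda_l=\delta/(\pi mk)$. This is at most $1/(2k)$, because $m\ge a_1/3$. Every $P^\xi$ is an alternative, since

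$$\|P^\xi-P^\xi_S\otimes P^\xi_U\|_1\ge\pi\sum_{s\in\mathcal S_0}\big(\|P^\xi_{U|s}-P^\xi_U\|_1+\|R-P^\xi_U\|_1\big)\ge\pi\sum_{s\in\mathcal S_0}\|P^\xi_{U|s}-R\|_1=\delta.$$

As $mk\ge ca$, inequalities (9) and (10) become

$$n^2\delta^4\min\{K,a_2\}\ge ca^2,\qquad nK\delta^2\ge ca.$$

In Case I, the second gives $n\ge ca/(\varepsilon\delta)^2$. In Case II, we have $n\ge c\Lambda/\rho^2$ and $K\le36n\rho^2/\Lambda$. The first inequality then gives both

$$n\ge\frac{ca_1\sqrt{a_2}}{\delta^2}\qquad\text{and}\qquad n^3\ge\frac{c\Lambda a^2}{\rho^2\delta^4}.$$

This proves the lower bounds in Theorem 2. ∎
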